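# Dense Locking in Semantic Language Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

If a learner identifies a language from every text, then every finite sequence of data from that language can be extended to a locking sequence. We ask whether this necessary condition, which we call *dense locking*, is also sufficient for learnability. Equivalently, can a learner that succeeds on a comeager set of texts be replaced by one that succeeds on all texts?

We answer the question for behaviorally correct learning with any number of anomalies. With at most two anomalies, or with an unbounded finite number, the replacement is always possible, and the new learner is partially set-driven and strongly locking. With $n\ge 3$ anomalies it is not. The replacement can then always be made with $2n$ anomalies, but for some classes it cannot be made with $2n-2$.

**Keywords:** anomalies, Baire category, behaviorally correct learning, language identification in the limit, locking sequence, normal form

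## 1. Introduction

In the model of Gold (1967), a computable learner reads a listing of a computably enumerable language, called a *text*, and conjectures a grammar after each datum. Gold's criterion **Ex** asks the conjectures to converge to one correct grammar. *Behaviorally correct* learning, **Bc**, only asks that almost all conjectures be correct (Case and Lynes, 1982; Osherson and Weinstein, 1982). In $\mathbf{Bc}^n$-learning each of these conjectures may misclassify $n$ numbers, its *anomalies*. For example, a learner for the even numbers may forever leave out the least even number it has not yet seen, at the price of one anomaly.

A basic tool for all these criteria is due to Blum and Blum (1975). A successful learner has a *locking sequence*, after which no data from the target can lead it to a bad conjecture. Their argument shows more: every sequence of data from the target extends to a locking sequence. We call a learner with this property *densely locking*. Locking arguments remain the standard source of necessary conditions, for instance in the recent work of Cipriani et al. (2026) on learning up to an equivalence relation.

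A learner is *strongly locking* if every text for the target begins with a locking sequence. Fulk (1990) showed that **Ex**-learners can be assumed to be strongly locking and *partially set-driven*, that is, to depend only on the content and length of their input. Kötzing, Schirneck, and Seidel (2017) proved that these two normal forms are equivalent for **Bc**. Both can be assumed in unrestricted **Bc**-learning (see Carlucci et al., 2006; Doskoč and Kötzing, 2020a), although partial set-drivenness weakens monotone learners (Doskoč and Kötzing, 2020b).

These results start from a learner that succeeds on all texts. Fulk's construction, however, only searches for a sequence after which the learner never changes its mind, and so it works for every densely locking learner. Our goal is to find out whether dense locking also suffices in semantic learning. To our knowledge, this has not been asked in the presence of anomalies.

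The answer has a threshold. Let $\mathrm{cost}(n)$ be the least $m$ such that every class with a densely locking learner with $n$ anomalies is $\mathbf{Bc}^m$-learnable. We prove
$$\mathrm{cost}(n)=n\quad\text{for } n\le 2,\qquad\qquad 2n-1\le \mathrm{cost}(n)\le 2n\quad\text{for } n\ge 3 .$$
Thus two anomalies can always be kept, while three may have to become five.

Section 2 fixes notation. In Section 3 we relate dense locking to Baire category, obtain both normal forms for $\mathbf{Bc}^n$, and introduce the *keys* used in our upper bounds. Section 4 treats at most two anomalies, Section 5 gives the general upper bound, and Section 6 gives the lower bound. We conclude in Section 7. Three auxiliary proofs are in the appendix.

## 2. Language Learning in the Limit

Our notation follows Kötzing et al. (2017). We write $\varphi_e$ for the $e$-th partial computable function, $W_e$ for its domain, and $W_e^s$ for the finite part of $W_e$ enumerated by stage $s$. A *text* for a language $L$ is an infinite sequence over $L\cup\{\#\}$ in which every element of $L$ occurs. The finite sequences over $L\cup\{\#\}$ form the set $\mathrm{Seq}(L)$, with prefix relation $\sqsubseteq$ and concatenation $\diamond$.

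For $n\in\mathbb N$, we write $A=^nB$ if $|A\triangle B|\le n$, and $A=^*B$ if $A\triangle B$ is finite. Let $a\in\mathbb N\cup\{*\}$.

A **G**-learner receives the initial segments of a text. A **Psd**-learner receives only their content $D$ and length $t$. A learner $\mathbf{Bc}^a$-*identifies* $L$ from a text if almost all its conjectures $e$ satisfy $W_e=^aL$. It $\mathbf{Bc}^a$-*learns* $L$ if it does so from every text for $L$. The collections of learnable classes are $[\mathbf{TxtGBc}^a]$ and $[\mathbf{TxtPsdBc}^a]$. All learners are taken to be total, since a conjecture can itself wait for the learner's computation to halt.

A sequence $\sigma\in\mathrm{Seq}(L)$ is *$a$-locking* for $h$ on $L$ if $W_{h(\rho)}=^aL$ whenever $\sigma\sqsubseteq\rho\in\mathrm{Seq}(L)$. We call $h$

- *strongly $a$-locking* on $L$ if every text for $L$ has an $a$-locking prefix;
- *densely $a$-locking* on $L$ if every $\sigma\in\mathrm{Seq}(L)$ has an $a$-locking extension.

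A class is in $[\mathbf{DenseBc}^a]$ if one **G**-learner is densely $a$-locking on all its members.

Given $L$, a statement holds *for all large* $(D,t)$ if there are a finite $D_0\subseteq L$ and a number $t_0$ such that it holds for all finite $D$ with $D_0\subseteq D\subseteq L$ and all $t\ge t_0$. A **Psd**-learner $g$ *$a$-settles* on $L$ if $W_{g(D,t)}=^aL$ for all large $(D,t)$. Such a learner $\mathbf{Bc}^a$-learns $L$ and is strongly $a$-locking on it. We usually define $g$ by describing an enumeration of $W_{g(D,t)}$, leaving the S-m-n Theorem implicit.

## 3. Densely and Strongly Locking Learners

Give the texts for $L$ the topology generated by finite prefixes (compare Osherson et al., 1986). The argument of Blum and Blum then reads as follows.

**Proposition 1** *A learner is densely $a$-locking on $L$ if and only if it $\mathbf{Bc}^a$-identifies $L$ from a comeager set of texts for $L$. In particular, $[\mathbf{TxtGBc}^a]\subseteq[\mathbf{DenseBc}^a]$.*

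For learners that succeed on all texts, both normal forms come at no cost. For $n=0$ this is the known result mentioned in the introduction.

**Theorem 2** *Let $n\in\mathbb N$. For every **G**-learner $h$ there is a **Psd**-learner that $n$-settles on every language that $h$ $\mathbf{Bc}^n$-learns.*

**Proof** A *complaint* is a pair $(\rho,S)$ of a sequence and a set of $n+1$ numbers. It is *justified* for $L$ if $\rho\in\mathrm{Seq}(L)$ and $S\subseteq W_{h(\rho)}\triangle L$. It is *apparent* at $(D,t)$ if its code is at most $t$, $\rho\in\mathrm{Seq}(D)$, and $S\subseteq W^t_{h(\rho)}\triangle D$. For each fixed complaint, the two notions agree for all large $(D,t)$.

Put $x_i=i$ if $i\in D$ and $x_i=\#$ otherwise. Let $\sigma_0$ be empty. Let $\sigma_{i+1}$ be the sequence $\rho$ of the least apparent complaint with $\rho\sqsupseteq\sigma_i\diamond x_i$, or $\sigma_i\diamond x_i$ if there is none. Define $g(D,t)=h(\sigma_t)$.

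Suppose $h$ learns $L$, and run the same recursion with $L$ and the justified complaints. If every step found a complaint, we would obtain a text for $L$ on which $h$ fails. So there is a first step $i$ that finds none, and its sequence $\sigma_i\diamond x_i$ is $n$-locking. For all large $(D,t)$ the two recursions agree up to this sequence. Hence $\sigma_t$ extends it and lies in $\mathrm{Seq}(L)$. ■

This proof needs success on one particular text, which a densely locking learner does not promise. A plain majority vote is not available either, since a dense open set can have arbitrarily small measure.

### 3.1. Keys

Let $\mathrm{Seq}_q(B)$ be the finite set of sequences in $\mathrm{Seq}(B\cap[0,q])$ of length at most $q$. Fix a number $r\ge1$, the *grade*. A *key over $B$ from $q$ to $q'$* consists of numbers $q=p_0\le\dots\le p_r\le q'$ and maps
$$f_i\colon \mathrm{Seq}_{p_{i-1}}(B)\to\mathrm{Seq}_{p_i}(B)\qquad(1\le i\le r)$$
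with $\sigma\sqsubseteq f_i(\sigma)$ for all $\sigma$. The sequences $f_i(\sigma)$ are its *values*. A sequence *matches* the key if it extends a value. Given $h$ and $a$, the key is *true for $L$* if all its values are $a$-locking on $L$.

**Lemma 3**

(i) *If $h$ is densely $a$-locking on $L$, then for every $q$ there is a key over $L$ from $q$ to some $q'$ that is true for $L$. For all large $(D,t)$, it is a key over $D$.*

(ii) *Given $\sigma\in\mathrm{Seq}_q(B)$ and at most $r$ keys over $B$ from $q$ to $q'\ge q$, some extension of $\sigma$ in $\mathrm{Seq}_{q'}(B)$ matches all of them.*

**Proof** For (i), choose the maps one after another. Each requires finitely many locking extensions. The key depends only on $L\cap[0,q']$.

For (ii) we use the moving-knife argument of Dubins and Spanier (1961). In step $i$, take an unused key with least $p_i$ and apply its map $f_i$ to the current sequence. By minimality, the result is in the domain of $f_{i+1}$ for every key still unused. ■

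In the constructions below, an input $(D,t)$ is given and all keys are over $D$. A *probe* is an element $\rho$ of $\mathrm{Seq}_t(D)$. We put
$$V_\rho=D\cup W_{h(\rho)},\qquad V^s_\rho=D\cup W^s_{h(\rho)},$$
and say that $\rho$ *holds* $S$ at stage $s$ if $S\subseteq V_\rho^s$. If a probe $\rho$ matches a key that is true for some $L'\supseteq D$, then $V_\rho=^aL'$.

The first application is a union of intersections of conjectures, in the style of Doskoč and Kötzing (2020a).

**Proposition 4** $[\mathbf{DenseBc}^*]=[\mathbf{TxtPsdBc}^*]$*, and the **Psd**-learners can be chosen strongly locking.*

**Proof** Use the keys of grade 2 from $0$ to $t$, and enumerate
$$\bigcup_{\text{keys }\eta}\ \ \bigcap_{\text{probes }\rho\text{ matching }\eta}V_\rho .$$
For large $(D,t)$ one of these finitely many keys, say $\kappa$, is true for the target $L$. Its term contains almost all of $L$. Every term is contained in some $V_\rho$ with $\rho$ also matching $\kappa$, and so has only finitely many elements outside $L$. Thus the learner $*$-settles on $L$. The converse inclusion is Proposition 1. ■

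## 4. At Most Two Anomalies

**Theorem 5** *Let $n\le2$. For every **G**-learner $h$ there is a **Psd**-learner that $n$-settles on every language on which $h$ is densely $n$-locking.*

The conjecture on a fixed locking sequence omits at most $n$ elements of the target, and these eventually appear in $D$. From then on, its patched conjecture contains the whole target. The next lemma lets us exploit this without knowing the locking sequences. It holds for every $n$ and every grade $r\geq 2$.

**Lemma 6** *From $(D,t)$ one can compute numbers $0=q_0\le\dots\le q_{t+1}\le t$ and enumerate a set of eligible indices $e\le t$ with the following property. Call the set of keys from $q_e$ to $q_{e+1}$ block $e$. If $h$ is densely $n$-locking on $L$, there is an $e$ with $L\subseteq W_e$ and $|W_e\setminus L|\le2n$ such that, for all large $(D,t)$:*

(i) *$e$ is the least eligible index;*

(ii) *$q_e$ is constant, while $q_{e+1}$ tends to infinity;*

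(iii) *block $e$ contains a key true for $L$, and a key true for $W_e$ all of whose values $\rho$ satisfy $W_e\subseteq V_\rho$.*

**Proof of Theorem 5** Put $\theta_m=4^{5-m}$ for $0\le m\le4$, let $k=\theta_0$, and use grade $r=2k$.

*Construction.* We enumerate a set $E$, starting with $E=D$. The *leader* is the least index found eligible so far. For leader $e$, call a finite set $S$ *$(i,j)$-safe* at stage $s$ if the following holds. For every family with at most $i$ keys from each block before $e$ and at most $j$ keys from block $e$, some probe matches the whole family and holds $S$ at stage $s$.

Safety is decidable, persists at later stages, and passes to subsets. By Lemma 3(ii), applied block by block, $D$ is $(r,r)$-safe.

When $e$ becomes leader, all work for the previous leader stops. Let $E_0$ be the current value of $E$. Let $U$ consist of the $2n$ least elements of $W_e^t\setminus E_0$, or of all of them if there are fewer. (Special treatment of the least unseen elements goes back to Case and Lynes, 1982.)

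The leader works in rounds $p=0,1,\dots$. In round $p$, put $Y=E\cup[0,p]$. Wait for a stage $s$, later than all stages used before, at which $F=W_e^s\cap Y$ satisfies:

- **(W1)** $F$ is $(r,0)$-safe.
- **(W2)** There is a key $\eta$ in block $e$ such that $V^s_\rho\cap Y=^nF$ for all probes $\rho$ matching $\eta$.

Then add to $E$ the least $x\in F\setminus E$ with $x>q_e$, if there is one, that passes the following tests at stage $s$.

- **(T1)** For all $u\in E\setminus F$, the set $\{u,x\}$ is $(k,k-1)$-safe.
- **(T2)** For all $u\in E\setminus F$ and $z\in E$, the set $\{u,z,x\}$ is $(1,0)$-safe.
- **(T3)** If $x\in U$, then $(E\setminus F)\cup(E\cap U)\cup\{x\}$ is $(0,\theta_{m+1})$-safe, where $m=|E\cap U|$.

*What a leader inherits.* We claim that for every leader $e$,
$$\text{subsets of $E_0$ of size $1,2,3$ are $(r,r)$-, $(k,k)$-, $(1,1)$-safe, respectively.}\tag{1}$$
This is clear for subsets of $D$. For any other such set $S$, consider the round in which its last element was added, under a leader $e'>e$. If $S\subseteq F$ in that round, use (W1). Otherwise $|S|\ge2$, and we use (T1) or (T2). Since all blocks up to and including $e$ precede $e'$, this gives (1).

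*The final leader.* Let $h$ be densely $n$-locking on $L$, let $e$ be as in Lemma 6, and let $(D,t)$ be large. Then $e$ is the final leader. Let $\kappa$ be a key in block $e$ that is true for $L$.

Every round of $e$ ends. Indeed, the second key of Lemma 6(iii) eventually witnesses (W2). For (W1), match the given keys from the earlier blocks by Lemma 3(ii), and then apply the first map of that second key. The resulting probe eventually holds $W_e\cap Y$.

Put $X=W_e\setminus L$. As $(D,t)$ is large, we may assume that $X\subseteq W_e^t$, that $q_{e+1}$ exceeds all elements of $X$, and that every element of $L\setminus D$ exceeds $q_e$ and all elements of $X$. Earlier leaders therefore added no element of $X$, and $X\subseteq U$.

From now on $E$ denotes the final set, unless a round is specified. Put
$$C=E_0\setminus W_e,\qquad m=|E\cap U|,\qquad P=C\cup(E\cap U).$$
A probe matching $\kappa$ holds at most $n$ numbers outside $L$, so (1) gives $|C|\le n$. Hence $C$ is $(k,k)$-safe. The set $P$ is eventually $(0,\theta_m)$-safe: for $m=0$ we have just seen this, and otherwise it follows from (T3) for the last element of $U$ that was added. As $E\setminus L\subseteq P$, we get $|E\setminus L|\le n$.

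Suppose that $|E\triangle L|>n$, and choose $O\subseteq L\setminus E$ with
$$|O|+|E\setminus L|=n+1.$$
Consider a round, with stage $s$ and key $\eta$, so late that:

- $O\subseteq F$, and the current $E$ satisfies $E\setminus F=C$;
- all elements of the final $E$ that lie in $U$ or below $\max O$ have been added;
- $V_\rho^s\cap O=V_\rho\cap O$ for all of the finitely many probes.

In this round every $y\in O$ fails a test. The first test it fails provides a set $S_y$ with $y\in S_y\subseteq E\cup\{y\}$ and a family $K_y$ of keys such that no probe matching $K_y$ holds $S_y$. We distinguish three cases. They are exhaustive because (T1) and (T2) are vacuous when $C=\emptyset$.

*Case 1: every $y\in O$ passes (T1) and (T2).* Then $S_y=P\cup\{y\}$ for all $y\in O$. Since $3\theta_{m+1}+1\le\theta_m$, some probe holds $P$ and matches $\kappa$ and all $K_y$. It holds $E\setminus L$ and omits all of $O$. These are $n+1$ anomalies, although it matches $\kappa$.

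*Case 2: some $y\in O$ fails (T1) or (T2), and $|C|=n$.* As $C$ is $(k,k)$-safe, some probe holds $C$ and matches $K_y$ and $\eta$. By (W2) it holds all of $F$. Since $S_y\subseteq C\cup F$, this contradicts the choice of $K_y$.

*Case 3: some $y\in O$ fails (T1) or (T2), $n=2$, and $C=\{u\}$.* Here $|O|\le2$. Choose $y$ failing (T1) if possible. We claim that some probe $\rho$ holds $S_y\setminus\{y\}$ and matches $\kappa$, $\eta$, and $K_{y'}$ for all $y'\in O$.

If $y$ fails (T1), there are at most $2k=r$ keys from each block to match, and $\{u\}$ is $(r,r)$-safe. Otherwise no element of $O$ fails (T1). There are then at most two keys from each earlier block and at most $\theta_1+2\le k-1$ from block $e$. Moreover, $S_y\setminus\{y\}=\{u,z\}$ is $(k,k-1)$-safe, by (1) if $z\in E_0$ and by (T1) otherwise. This proves the claim.

The probe $\rho$ holds $u$ and omits $y$. By (W2) it holds every other element of $F$, and so all of the current $E$. If $O$ had a second element $y'$, then $\rho$ would hold $S_{y'}$, which is impossible. So $O=\{y\}$ and $|E\setminus L|=2$. But then $\rho$ has three anomalies, although it matches $\kappa$. ■

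## 5. Doubling the Anomalies

**Theorem 7** *Let $n\in\mathbb N$. For every **G**-learner $h$ there is a **Psd**-learner that $2n$-settles on every language on which $h$ is densely $n$-locking.*

We cannot take a vote among the probes. Instead we construct voters of our own, each of which guards against a different number of keys. Their weights come from the following lemma, a relative of the combinatorial lemma of Pták (1959).

**Lemma 8** *Let $\beta\colon\mathbb N\to\mathbb N$, $p\ge1$, and $\varepsilon>0$. There is a rational probability distribution $\mu$ on $\mathbb N$, with finite support above any prescribed bound, that has the following property. If $\mu(B)\ge\varepsilon$ and sets $R_j,M_j$ with $|R_j|\le\beta(j)$ are given for $j\in B$, then there are $j_1<\dots<j_p$ in $B$ with*
$$R_{j_u}\cap M_{j_v}=R_{j_u}\cap M_{j_p}\qquad\text{for all }u<v\le p.$$

**Proof of Theorem 7** Define $b_0=n+1$ and $b_{j+1}=(3n+1)(n+1)b_j+2$. Take $\mu$ from Lemma 8 for
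$$\beta(j)=(n+1)b_j,\qquad p=3n+2,\qquad \varepsilon=1/(2n+2).$$
The elements of its support are the *voters*. Use the keys from $0$ to $t$, with the largest $b_j$ of any voter as grade. Call $S$ *$b$-safe* at stage $s$ if any $b$ or fewer keys are all matched by a probe that holds $S$ at stage $s$. Call a finite set *acceptable to $j$* if each of its subsets of size at most $b_j$ is $b_j$-safe. Acceptability persists at later stages, and $\emptyset$ is acceptable by Lemma 3(ii).

*Construction.* We enumerate $E$ and, for each voter $j$, a set $M_j\subseteq E$. All start empty. In round $i$, wait for a new stage $s$ and a key $\eta$ such that
$$|E\setminus V_\rho^s|\le3n\quad\text{for all probes $\rho$ matching $\eta$.}\tag{2}$$
Take the least $x\le i$ outside $E$, if there is one, such that the voters $j$ to whom $M_j\cup\{x\}$ is acceptable at stage $s$ have total weight at least $1/2$. Add $x$ to $E$ and to the sets $M_j$ of these voters.

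*Verification.* Let $(D,t)$ be large enough that some key $\kappa$ is true for the target $L$. Each $M_j$ is always acceptable to $j$, so $|M_j\setminus L|\le n$. Every element of $E$ lies in sets $M_j$ of total weight at least $1/2$, so $|E\setminus L|\le2n$. Consequently $\kappa$ eventually satisfies (2) in each round, and all rounds end.

Suppose there is $\Delta\subseteq E\triangle L$ with $|\Delta|=2n+1$. Consider a round $i\ge\max\Delta$, with stage $s$ and key $\eta$, so late that $E$ and all $V^s_\rho$ are already final on $[0,\max\Delta]$. Say that $j$ *errs* on $x\in\Delta$ if either $x\in M_j\setminus L$, or $x\in L$ and $M_j\cup\{x\}$ is not acceptable to $j$ at stage $s$.

For each $x\in\Delta$, the voters erring on $x$ have weight at least $1/2$. Let $B$ be the set of voters that err on more than $n$ elements. Then
$$(2n+1)/2\le n+(n+1)\mu(B),$$
so $\mu(B)\ge\varepsilon$.

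For $j\in B$, choose $n+1$ elements on which $j$ errs. For each chosen $x\in L$ there are a set $S_x\subseteq M_j$ of size less than $b_j$ and at most $b_j$ keys such that no probe matching these keys holds $S_x\cup\{x\}$. Let $K_j$ collect these keys. Let $R_j\subseteq M_j$ be the union of the sets $S_x$ and the chosen elements outside $L$. Then $|R_j|,|K_j|\le\beta(j)$, and
$$\text{no probe matching $K_j$ and $\kappa$ holds $R_j$ at stage $s$,}\tag{3}$$
since such a probe would be wrong on all $n+1$ chosen elements.

Take $j_1<\dots<j_p$ from Lemma 8. For $u<v<p$ we have $R_{j_u}\cap R_{j_v}\subseteq R_{j_u}\cap M_{j_v}\subseteq M_{j_p}$. Hence the $3n+1$ sets $R_{j_u}\setminus M_{j_p}$ with $u<p$ are pairwise disjoint.

Since $M_{j_p}$ is acceptable to $j_p$, the growth of the numbers $b_j$ gives a probe that holds $M_{j_p}\cap\bigcup_{u<p}R_{j_u}$ and matches $\kappa$, $\eta$, and all $K_{j_u}$ with $u<p$. By (2) it also holds one of the $3n+1$ disjoint sets. It therefore holds some $R_{j_u}$, contradicting (3). ■

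## 6. Three or More Anomalies

**Theorem 9** *For every $n\ge3$, there is a class of infinite languages in $[\mathbf{DenseBc}^n]\setminus[\mathbf{TxtGBc}^{2n-2}]$.*

The theorem will follow from Lemmas 10 and 11 below. For every $i$ we construct a language $L_i$ that defeats the opponent $G(D)=W_{\varphi_i(D)}$, where $G(D)=\emptyset$ if $\varphi_i(D)$ diverges.

As in the anomaly hierarchy of Case and Smith (1983), we first wait for a conjecture $G(D)$ to contain unseen numbers. We then make it take on further numbers, until it contains a pair of which nearly all our own conjectures contain at most one element. Excluding that pair from the language costs the opponent two anomalies and us only one.

We use a theorem of Friedberg (1958). There is a computably enumerable set $H$ with infinite complement such that every computably enumerable set contains either almost all or only finitely many elements of $\mathbb N\setminus H$. In particular, every total computable function with finite range is constant on almost all of $\mathbb N\setminus H$.

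### 6.1. The Languages

Fix $i$. An *attempt* is created with a finite *sample* $D$ and a *reserve* of $2n-1$ numbers from $G(D)\setminus D$. It runs through the *phases* $k=n,n-1,\dots,2$, after which it is *finished*.

- **Start of phase $k$.** Remove a set $A$ from the reserve, with $|A|=2$ if $k\ge3$ and $|A|=1$ if $k=2$. Put $P=\{0,1\}^{2n+c}$, where $c$ counts the completions of phase $k$ by all attempts so far. Make an offer.
- **Offer.** Choose a set $X$ of $2k-2$ fresh numbers, a partition of $X$ into equal parts $X_a$ for $a\in A$, and an injection $w\colon X\to P$.
- **Response.** This is possible once some $x\in X_a$ has appeared in $G(D)$. Replace $a$ by $x$ in $A$, and delete $w(x)$ from $P$. If $|P|\ge2k-2$, make a new offer. Otherwise the phase is completed: $A$ is *closed*, the strings left in $P$ are *sacrificed*, and the attempt starts its next phase or finishes.

The *gap* of an attempt consists of its closed sets and its current set $A$. Once it is finished, the last two numbers of the reserve take the place of $A$. The gap is always a subset of $G(D)$. An attempt sacrifices fewer than $2n^2$ strings.

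The *level* of an attempt consists of its phase and the number of its responses in that phase. Levels are ordered by progress, first by phase and then by responses, with "finished" on top. Creations and responses are called *moves*. Every attempt makes finitely many moves. An attempt is *live* until it is cancelled, and *permanent* if it is never cancelled.

The construction is divided into *epochs*. Fresh numbers chosen in epoch $p$ have the form $\langle i,p,x\rangle$. At any time, $M$ is the set of all numbers chosen so far, minus the gaps of the live attempts. Stage $s$ consists of the following steps, with all enumerations run for $s$ steps.

1. Choose a fresh number, called a *filler*. The resulting $M$ is a *sample of the current epoch*.
2. If a live attempt can respond, let the oldest such attempt respond. Otherwise look for a sample $D$ of the current epoch and $2n-1$ fillers of this epoch in $G(D)\setminus D$. If they are found, create an attempt with this sample and reserve.
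3. Suppose a move was made, and that it is the $j$-th move ever made to level $\lambda$. Give the moving attempt the *ticket* $j$, replacing any earlier ticket. Cancel all attempts below level $\lambda$ and all attempts whose ticket has appeared in $H$. The epoch ends with this stage.

By induction, older live attempts have levels at least as high as younger ones. In particular, an attempt that responds cancels all younger attempts.

Each number belongs to at most one attempt, so $M$ converges pointwise. Let $L_i$ be its limit. The first filler of an epoch belongs to all samples of that epoch, so it never enters a gap. Thus $L_i$ contains a number from every epoch. It also contains all fillers of an epoch that never ends. Hence $L_i$ is infinite.

Suppose there are infinitely many moves. Consider the last phase that is started infinitely often, counting "finished" as a phase with a single level. If it is a proper phase, it is completed only finitely often, so its sets $P$ have bounded size. In either case there is a level $\lambda^*$ with infinitely many moves to it and only finitely many moves above it.

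Every late attempt below $\lambda^*$ either advances or is cancelled. A late attempt at $\lambda^*$ is cancelled exactly if its ticket is in $H$. Therefore:

> **(†)** Up to finitely many exceptions, the permanent attempts are those that move to $\lambda^*$ with a ticket outside $H$.

All phases before that of $\lambda^*$ are completed infinitely often. So the lengths of the strings sacrificed by attempts arriving at $\lambda^*$ tend to infinity.

**Lemma 10** *Every finite subset of $L_i$ is contained in a finite $D\subseteq L_i$ with $|G(D)\triangle L_i|\ge2n-1$.*

**Proof** If some epoch never ends, its samples increase to $L_i$. For each such sample $D$, the set $G(D)$ misses infinitely many fillers.

Otherwise, by (†), there are infinitely many permanent attempts. Their samples eventually contain any given finite subset of $L_i$. The sample $D$ of a permanent attempt is contained in $L_i$, since only the response of an older attempt could remove one of its elements from $M$, and that would cancel the attempt.

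The final gap lies in $G(D)\setminus L_i$. If the attempt is finished, this gap has $2n-1$ elements. If not, its last offer lies in $L_i\setminus G(D)$, as otherwise this attempt or an older one would respond. In phase $k\ge3$ we count $2(n-k)+2+(2k-2)=2n$ anomalies. In phase $2$ we count $2(n-2)+1+2=2n-1$. ■

### 6.2. The Learner

A *color* is an infinite binary sequence that is eventually zero. For each epoch $p$ and color $\gamma$ we enumerate a set $F_{i,p,\gamma}$, called a *follower*. It *wakes* at the following times:

- after step 1 of each stage of epoch $p$;
- after step 3 of each stage, in epoch $p$ or later, with a move whose level is at least that of every move since epoch $p$ began.

A follower is *involved* in an attempt if it woke at some time after the beginning of the epoch that created the attempt and before the attempt's latest move. Involvement does not change between two moves of the attempt. A follower that is not involved holds no element of the current gap.

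On waking, the follower enumerates the current $M$, with one exception. For each live unfinished attempt in which it is involved, it skips part of the current offer:

- if it lacks an element of $A$, it skips $X_a$ for the least such $a$;
- if it holds all of $A$, it skips the $x\in X$, if any, for which $w(x)$ is a prefix of $\gamma$.

**Lemma 11** *A follower is involved in at most one permanent attempt. If $F_{i,p,\gamma}$ wakes infinitely often, then $F_{i,p,\gamma}=^nL_i$, unless it is involved in a permanent attempt that sacrifices a prefix of $\gamma$.*

**Proof** Let $\alpha$ and $\alpha'$ be permanent attempts, with $\alpha$ the older one, and let $\lambda\ge\lambda'$ be their final levels. The last move of $\alpha$ precedes the epoch that creates $\alpha'$. After that move, a follower involved in $\alpha$ wakes only at moves to levels at least $\lambda$. No such move occurs from the beginning of that epoch until just before the last move of $\alpha'$. Indeed, the earlier moves of $\alpha'$ are too low, and such a move by another attempt would cancel $\alpha'$. So the follower is not involved in $\alpha'$.

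Now let the follower wake infinitely often. It enumerates every element of $L_i$, except those it skips in the last offer of a permanent attempt in which it is involved. Every number it holds outside $L_i$ lies in the gap of such an attempt. So it suffices to consider one permanent attempt, which sacrifices no prefix of $\gamma$. We claim that throughout each of its phases:

> If the follower holds all of $A$, then either $P$ contains a prefix of $\gamma$, or $k=2$ and the follower holds no element of a closed pair.

At the start of a phase, $P$ contains a prefix of every color. Consider a response that replaces $a$ by $x\in X_a$, and suppose the follower holds all of the new set $A$. It enumerated $x$ while that offer was current. During this time its intersection with the gap did not change.

Suppose it was involved during that offer. If it had lacked an element of the old $A$, that element could only have been $a$, and it would have skipped $x$. So it held all of the old $A$. Since it did not skip $x$, the string $w(x)$ is not a prefix of $\gamma$, and the claim is preserved.

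Suppose it was not involved. Then it holds no element of the old $A$ or of a closed pair. This forces $|A|=1$, so the second alternative holds. The claim follows.

As no prefix of $\gamma$ is sacrificed, the follower holds at most one element of each closed pair. It remains to count anomalies.

*Case 1: the attempt stays in phase $k$.* The closed pairs contribute at most $n-k$. If the follower lacks an element of $A$, then $A$ and $X$ contribute at most $|A|-1+|X_a|=k$. Otherwise they contribute at most $|A|+1\le k$.

*Case 2: the attempt finishes.* If the follower lacks the closed singleton, it has at most $(n-2)+2$ anomalies. If it holds the singleton, then by the claim it holds no element of a closed pair. It then has at most $3\le n$ anomalies. ■

**Proof of Theorem 9** Let $\mathrm{bits}(\sigma)$ be the binary string of length $|\sigma|$ that marks the positions of $\#$ in $\sigma$. Take an element $\langle i,p,x\rangle$ of $\sigma$ with largest $p$. Let $h(\sigma)$ be an index for $F_{i,p,\gamma}$, where $\gamma=\mathrm{bits}(\sigma)000\cdots$. If $\sigma$ contains no number, let $h(\sigma)$ be an index for $\emptyset$. Followers of epochs that never begin are empty. The construction is uniform, so $h$ is computable.

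We show that every $\sigma\in\mathrm{Seq}(L_i)$ has an $n$-locking extension. If some epoch never ends, all its followers equal $L_i$, and it suffices to append a filler of that epoch.

Otherwise choose $\ell$ with $2^{\ell-|\sigma|}>2n^2$. Consider the strings sacrificed by the attempt that makes the $j$-th move to $\lambda^*$, up to and including that move. Let $Q_j$ be the set of their prefixes of length $\ell$. The map $j\mapsto Q_j$ is computable and has finite range. So it has a constant value $Q$ on almost all $j\notin H$, and $|Q|<2n^2$.

Extend $\sigma$ to some $\sigma'\in\mathrm{Seq}(L_i)$ of length $\ell$ with $\mathrm{bits}(\sigma')\notin Q$. By (†) and the growth of the sacrificed strings, only finitely many permanent attempts sacrifice a prefix of a color extending $\mathrm{bits}(\sigma')$. Choose an epoch that begins after their last moves and after the last move above $\lambda^*$. Append its first filler to $\sigma'$.

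On every further extension in $\mathrm{Seq}(L_i)$, the learner $h$ names a follower that wakes infinitely often and is involved in none of those finitely many attempts. By Lemma 11 this follower has at most $n$ anomalies.

In particular, each $L_i$ differs finitely from a computably enumerable set, and so is a language. Thus $\mathcal L=\{L_i\mid i\in\mathbb N\}\in[\mathbf{DenseBc}^n]$.

Suppose $\mathcal L\in[\mathbf{TxtGBc}^{2n-2}]$. By Theorem 2, some $g$ $(2n-2)$-settles on all $L_i$. Choose $i$ with $\varphi_i(D)=g(D,|D|)$. As $L_i$ is infinite, there is a finite $D_0\subseteq L_i$ such that $G(D)=^{2n-2}L_i$ for all finite $D$ with $D_0\subseteq D\subseteq L_i$. This contradicts Lemma 10. ■

Together with Sections 3 to 5, this gives the announced classification.

**Corollary 12** *Let $a\in\mathbb N\cup\{*\}$.*

(i) $[\mathbf{TxtPsdBc}^a]=[\mathbf{TxtGBc}^a]$*, and strongly locking learners suffice.*

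(ii) $[\mathbf{DenseBc}^a]=[\mathbf{TxtGBc}^a]$ *if and only if* $a\in\{0,1,2,*\}$.

(iii) *For $n\ge3$, we have* $2n-1\le\mathrm{cost}(n)\le2n$.

The equality $\mathrm{cost}(n)=n$ for $n\le2$ follows from (ii), since the hierarchy $[\mathbf{TxtGBc}^n]$ is strictly increasing in $n$ (Case and Lynes, 1982).

## 7. Conclusion and Future Work

Dense locking characterizes $\mathbf{Bc}^n$-learnability exactly when $n\le2$. Beyond that point, a meager set of texts can force the number of anomalies to almost double. The loss is not caused by the normal forms, which Theorem 2 provides for free once a learner succeeds everywhere.

Our bounds do not decide whether $\mathrm{cost}(n)$ is $2n-1$ or $2n$ for $n\ge3$. In Section 6, an attempt that stays in a phase $k\ge3$ already forces $2n$ anomalies, so the gap comes only from the end of the construction. It would also be interesting to know which learning restrictions can be preserved when a densely locking learner is made strongly locking.

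## Appendix A. Omitted Proofs

### A.1. Proof of Proposition 1

The texts for $L$ form a $G_\delta$ subset of $(L\cup\{\#\})^{\mathbb N}$, and hence a Baire space. If $h$ is densely $a$-locking, the texts with an $a$-locking prefix form a dense open set on which $h$ succeeds.

Conversely, suppose $\sigma\in\mathrm{Seq}(L)$ has no $a$-locking extension. For each $m$, consider the texts extending $\sigma$ on which $h$ makes a conjecture $e$ with $W_e\neq^aL$ after position $m$. They form a dense open subset of the texts extending $\sigma$. So $h$ fails on a comeager subset of a nonempty open set, and its set of successes is not comeager. ■

### A.2. Proof of Lemma 6

Let $\mathrm{Good}(e,q,m)$ state that there is a key over $W_e$ from $q$ to $m$ which is true for $W_e$ and whose values $\rho$ all satisfy $W_e\setminus W_{h(\rho)}\subseteq[0,m]$.

This statement is $\Pi^0_2$. It is a finite disjunction over the possibilities for $W_e\cap[0,m]$ and for the key, and both inclusion and $=^n$ are $\Pi^0_2$ relations on indices. So there is a computable predicate $R$ with
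$$\mathrm{Good}(e,q,m)\iff\forall b\,\exists s\ R(e,q,m,b,s).$$
We may assume that $R$ stays true when $b$ decreases or $s$ increases.

Given $(D,t)$, put $q_0=0$. Once $q_e$ is defined, say that $e$ *passes $b$ at stage $s$* if

- $D\cap[0,b]\subseteq W_e^s$, and
- $R(e,q_e,m,b,s)$ holds for some $m\le t$ with $W_e^t\cap[0,m]\subseteq D$.

Let $q_{e+1}$ be the maximum of $q_e$ and all $b\le t$ that $e$ passes at stage $t$. An index $e\le t$ is *eligible* if it passes $t$ at some stage.

Let $h$ be densely $n$-locking on $L$. Suppose inductively that $q_e$ has a constant value $q$ for all large $(D,t)$. Call $m$ *admissible* if $W_e\cap[0,m]\subseteq L$. For large $(D,t)$, every $m$ with $W_e^t\cap[0,m]\subseteq D$ is admissible, because the least element of $W_e\setminus L$, if it exists, is in $W_e^t$.

Say that $e$ *survives* $b$ if $L\cap[0,b]\subseteq W_e$ and $R(e,q,m,b,s)$ holds for some admissible $m$ and some $s$. Fix $b$. If $e$ survives $b$, then for all large $(D,t)$ it passes $b$ at stage $t$. If it does not, then for all large $(D,t)$ it never passes $b$ or any larger number.

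Suppose $e$ fails to survive some $b$. Then for all large $(D,t)$ it is not eligible and $q_{e+1}$ is constant, so the induction continues.

The induction must stop. If $W_e=L$, then every $m$ is admissible, and Lemma 3(i) gives $\mathrm{Good}(e,q,m)$ for large $m$, since each of the finitely many values of a true key omits at most $n$ elements of $L$. So there is a first $e$ that survives every $b$.

For this $e$ we have $L\subseteq W_e$. Moreover, $\mathrm{Good}(e,q,m)$ holds for some admissible $m$. If $W_e=L$ we have just seen this. Otherwise only finitely many $m$ are admissible, and one of them works for all $b$.

For large $(D,t)$ we have $m\le t$ and $D\cap[0,m]=W_e\cap[0,m]$. Hence $e$ is eligible and $q_{e+1}$ tends to infinity, which gives (i) and (ii). The key witnessing $\mathrm{Good}(e,q,m)$ eventually belongs to block $e$, and its values satisfy $W_e\subseteq V_\rho$. By Lemma 3(i), block $e$ eventually also contains a key true for $L$. This gives (iii).

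Finally, some probe $\rho$ matches both keys. Then $L=^nV_\rho=^nW_e$, so $|W_e\setminus L|\le2n$. ■

### A.3. Proof of Lemma 8

We use induction on $p$, for all $\varepsilon$ and all bounds at once. For $p=1$, a point mass suffices.

For the step from $p$ to $p+1$, choose an integer $\ell>2/\varepsilon$. We choose distributions $\mu_1,\dots,\mu_\ell$ in turn, each supported above the prescribed bound and above the earlier supports. Let $d_i$ be the maximum of $\beta$ on the supports before that of $\mu_i$, with $d_1=0$. Take $\mu_i$ from the induction hypothesis for $p$ and $\varepsilon\,2^{-1-d_i}$. Let $\mu$ be the average of the $\mu_i$.

Suppose $\mu(B)\ge\varepsilon$. Then there are $i<i'$ with $\mu_i(B),\mu_{i'}(B)\ge\varepsilon/2$, since otherwise $\mu(B)\le1/\ell+\varepsilon/2<\varepsilon$. Pick $j_1\in B$ in the support of $\mu_i$.

Partition the elements $j$ of $B$ in the support of $\mu_{i'}$ according to $R_{j_1}\cap M_j$. There are at most $2^{d_{i'}}$ classes, so one of them has $\mu_{i'}$-weight at least $\varepsilon\,2^{-1-d_{i'}}$. The induction hypothesis provides $j_2<\dots<j_{p+1}$ in that class, and $j_1,\dots,j_{p+1}$ are as required. ■
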